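# The Price of Training before Choosing a Discrete Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares methods for structured prediction are trained without the loss, which enters only at decoding time. One fit can therefore serve many losses, although the same data may be noisy for some of them and almost noiseless for others.

We ask whether a single fit can give every loss the minimax rate allowed by its own noise level. For well-specified kernel models, the answer depends on the rank $r$ of the label embedding. It is positive if $r\le 6$. It is negative if $r\ge 7$, and the exact price is to replace the sample size $n$ by $n/\log n$. In particular, one estimate of the class probabilities can be minimax optimal uniformly over all discrete losses with six classes, but not with seven.

For weights that do not depend on the labels, such as those of kernel ridge regression, we show that the price is a power of $n$.

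## 1 Introduction

A model of the labels is often fitted once and then used for many decisions, each with its own outputs and costs. The quadratic surrogate (QS) method [2, 3] suits this practice. Nowak-Vila, Bach and Rudi [1] write a discrete loss as $L=FU^\top+c\mathbf 1$ and observe that training involves only the label embedding $U$, while decoding involves only $F$. They also prove that one choice of regularization benefits from low noise, whatever the loss.

Noise, however, is a property of the distribution and the loss together. This raises two questions:

*(1) can one fit be statistically optimal for all the losses that will later be decoded from it?*

*(2) if it cannot, how much is lost by training before the loss is chosen?*

Three lines of work come close. (a) The rates of [1] hold for all losses with one fit, but have no matching lower bound. (b) The faster rates of [4] rest on pointwise concentration, which needs further assumptions on the model. (c) Omniprediction [7] seeks one predictor for many losses, but asks for a common accuracy rather than an accuracy adapted to the noise of each loss. We answer both questions in the model of [1].

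Our contributions are as follows:

- We construct one estimator that attains the minimax rate for all losses and all noise exponents, with no logarithmic factor, when $U$ has rank at most six. In any rank it loses at most a logarithm (Sec. 3.2).
- We prove that this logarithm is necessary, with exactly the same power, for every $U$ of rank at least seven (Sec. 3.3).
- We determine, up to a logarithmic factor, how many outputs a loss must have before it pays this price (Remark 3.7).
- We show that the slower exponent of [1] is the best possible for label-independent weights that keep the worst-case rate (Sec. 3.1).

## 2 Background

Let $\mathcal X$ be the input space and $\mathcal Y$ a finite label space. Fix a matrix $U\in\mathbb R^{|\mathcal Y|\times r}$ of rank $r$ whose rows $U_y$ lie in the Euclidean unit ball $\mathbb B$ of $\mathbb R^r$. We denote by $\mathcal L(U)$ the family of all losses
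$$L(z,y)=F_z\cdot U_y+c,\qquad z\in\mathcal Z,\quad F_z\in\mathbb B,$$
where the output space $\mathcal Z$ is any finite ordered set with at least two elements. The examples $(x_i,y_i)$ are drawn independently from a distribution $P$. The risk of $f:\mathcal X\to\mathcal Z$ is $\mathcal E_L(f)=\mathbb E\,L(f(X),Y)$, and $\mathcal E_L^\star$ is its minimum.

### 2.1 Quadratic Surrogate method

Let $g^*(x)=\mathbb E[U_Y\mid X=x]$, and let $d_F(u)$ be the first minimizer of $z\mapsto F_z\cdot u$. Then $d_F\circ g^*$ is optimal for $L$. The QS method predicts $d_F\circ\hat g$, where $\hat g$ is the kernel ridge estimator
$$\hat g(x)=\sum_{i=1}^n\alpha_i(x)U_{y_i},\qquad \alpha(x)=(\mathbf K+n\lambda I)^{-1}\mathbf K_x. \tag{1}$$
Here $\mathbf K=(k(x_i,x_j))_{ij}$ and $\mathbf K_x=(k(x,x_i))_i$. The kernel $k$ is measurable, satisfies $k(x,x)\le1$, and has a separable reproducing kernel Hilbert space $\mathcal H_{\mathcal X}$. We write $\mathcal G=\mathcal H_{\mathcal X}^r$.

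**Low noise.** The margin $\gamma_F(u)$ is the gap between the two smallest of the numbers $F_z\cdot u$. It is $2$-Lipschitz in $u$. If $z=d_F(v)$ and $z^*=d_F(u)$, the regret $\Delta=(F_z-F_{z^*})\cdot u$ satisfies
$$\Delta\le\|F_z-F_{z^*}\|\,\|u-v\|,\qquad\text{and}\qquad \Delta>0\ \Rightarrow\ \gamma_F(u)\le\Delta. \tag{2}$$
Fix $B,\Gamma\ge1$. For $p\ge0$, let $\mathcal M_p$ be the set of pairs $(L,P)$, with $L\in\mathcal L(U)$, such that
$$\|g^*\|_{\mathcal G}\le B,\qquad P\big(\gamma_F(g^*(X))\le\varepsilon\big)\le(\Gamma\varepsilon)^p\quad\text{for all }\varepsilon>0. \tag{3}$$
The sets $\mathcal M_p$ decrease with $p$. The bounds of [1] use the constant $\gamma_p=\|1/\gamma_F(g^*(X))\|_{L_p}$. By Markov's inequality, the noise condition in (3) holds whenever $\Gamma\ge\gamma_p$.

**Loss-blind estimators.** An estimator $\hat g_n:\mathcal X\to\mathbb R^r$ is *loss-blind* if it is computed without knowing $F$. We measure it by
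$$\mathsf R_p(\hat g_n)=\sup_{(L,P)\in\mathcal M_p}\ \mathbb E\,\mathcal E_L(d_F\circ\hat g_n)-\mathcal E_L^\star .$$
One distribution can have different exponents for different losses. A loss-blind estimator should therefore make all the $\mathsf R_p$ small together.

Our upper bounds hold for every kernel as above. Our lower bounds are proved in the *linear model*: $k$ is the inner product on the unit ball of $\ell_2$, $r\ge2$, $B\ge4$, and $\Gamma$ is at least a constant depending only on $U$. Throughout,
$$\beta_p=\frac{p+1}{p+4}.$$

**Positioning of our contribution.** With $\lambda=n^{-1/2}$, the analysis of [1] gives the rate $n^{-(p+1)/(2p+4)}$ for all losses and all $p$ at once. Table 1 shows what is possible in each regime.

| Known at training time | Restriction | Optimal rate | Reference |
|---|---|---|---|
| the exponent $p$ | none | $n^{-\beta_p}$ | Prop. 3.1 |
| the loss | none | $n^{-\beta_p}$ | Thm. 3.3 |
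| neither | $r\le6$ | $n^{-\beta_p}$ | Thm. 3.3 |
| neither | $r\ge7$ | $(n/\log n)^{-\beta_p}$ | Thms. 3.3, 3.4 |
| neither | label-independent weights | $n^{-(p+1)/(2p+4)}$ | [1], Thm. 3.2 |

*Table 1: Rates for $p>0$. The fourth row is optimal among estimators that attain every exponent $\beta_q$. The fifth is optimal among those that keep the rate $n^{-1/4}$ at $p=0$.*

## 3 Main Results

We first fix the benchmark and compare it with estimators of the form (1). We then describe our estimator and show that it is optimal in every rank. Below, $C$ denotes a universal constant, $C_p$ a constant depending only on $p$, and $c$ a positive constant that does not depend on $n$.

### 3.1 The benchmark and label-independent weights

The following proposition follows from standard arguments and serves as our yardstick.

**Proposition 3.1 (Known exponent).** *For $p\ge 0$, the estimator (1) with $\lambda=n^{-(p+2)/(p+4)}$ has $\mathsf R_p=O(n^{-\beta_p})$. In the linear model there is a loss with two outputs for which every method, even one that knows $L$ and $p$, has worst-case excess risk at least $cn^{-\beta_p}$ under (3).*

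The proof is in Appendices A.1 and B.1. This choice of $\lambda$ changes with $p$, and the next result shows that no other choice of weights removes the conflict. Call an estimator *linear* if $\hat g_n(x)=\sum_i\alpha_i(x)U_{y_i}$, where the weights are arbitrary functions of $x,x_1,\dots,x_n$.

**Theorem 3.2 (Linear estimators).** *In the linear model, let $\hat g_n$ be linear estimators with $\mathsf R_0(\hat g_n)=O(n^{-1/4})$. Then, for every $p>0$ and all large $n$,*
$$\mathsf R_p(\hat g_n)\ge c\,n^{-\frac{p+1}{2p+4}}.$$

The proof is in Appendix B.2. To improve on the exponent of [1], the weights must therefore depend on the labels.

### 3.2 One estimator for all losses

We let the amount of regularization vary with the input. For ease of notation the estimator uses $2n$ examples, which affects only constants.

On the first $n$ examples, compute (1) with $\lambda=1/(n\sigma^2)$ for $\sigma\in(0,1]$, and let $h_\sigma(x)$ be its projection on $\mathbb B$. Let $\mathcal D=\{1,\frac12,\frac14,\dots\}$. Let $\mathcal A$ be a countable family of Borel subsets of $\mathbb B$, called *gates*, with positive weights $\pi(A)$ of total at most one. The family is specified in Appendix A.4 and depends only on $r$.

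A *specialist* is a triple $e=(s,K,A)$ with $s\in\mathcal D$, $K\in\{1,2,\dots\}$ and $A\in\mathcal A$. Put $h_e=h_{s/\sqrt K}$ and
$$\delta_e(x,v)=1\{h_e(x)\in A\}\,\big(\|v-h_e(x)\|-s\big)_+,\qquad G_e(x,v)=-\tfrac12\nabla_v\,\delta_e(x,v)^2 .$$
The specialist objects to a prediction $v$ only when its own estimate lies in its gate and is farther than $s$ from $v$.

Start from the weights $w_e^1=s\,2^{-K-1}\pi(A)$, whose sum is at most one. Run through the remaining examples $(x_i',y_i')_{i=1}^n$, setting
$$v_i(x)=\operatorname*{arg\,min}_{v\in\mathbb B}\sum_e w_e^i\,\delta_e(x,v)^2, \tag{4}$$
$$w_e^{i+1}=w_e^i\Big(1+\tfrac18\,G_e\big(x_i',v_i(x_i')\big)\cdot\big(U_{y_i'}-v_i(x_i')\big)\Big). \tag{5}$$
In (4) we take the minimizer of least norm. The estimator is $\hat g=\frac1n\sum_{i=1}^n v_i$. It does not use $F$, $p$, $\Gamma$ or $B$.

**Theorem 3.3 (Upper bounds).** *Let $n\ge3$, $p\ge 0$ and $(L,P)\in\mathcal M_p$. Put*
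$$t_n=\Big(\frac{B^2}{\Gamma^pn}\Big)^{\frac1{p+4}},\qquad \rho_n=\Gamma^pt_n^{p+1}=\frac1\Gamma\Big(\frac{\Gamma^4B^2}{n}\Big)^{\beta_p}.$$
*The expected excess risk of $d_F\circ\hat g$ is at most each of the following:*

1. *$C\rho_n(\log n)^{\beta_p}$, where the logarithm can be dropped if $p=0$;*
2. *$C_p\rho_n$, if $r\le6$;*
3. *$C_p\rho_n\big(1+r|\mathcal Z|\,t_n^2\log(2+1/t_n)\big)$.*

*If $F$ is known at training time, adding one gate for each $s\in\mathcal D$ gives the bound $C_p\rho_n$ in every rank, still without knowledge of $p$, $\Gamma$ or $B$.*

We outline the argument here and give the full proof in Appendix A. The gate $A=\mathbb B$ controls the tail of $\|\hat g-g^*\|$ over all inputs, which costs a logarithm. To remove it, we need gates that follow the decision boundary of the unknown loss, and at accuracy $t$ we can afford $\exp(Ct^{-2})$ of them. We show that the relevant part of the boundary can be read from a few hyperplane sections of the polytope $\operatorname{conv}\{F_z\}$. These sections are convex sets of dimension at most $r-1$, and the metric entropy of such sets is $O(t^{-2})$ when $r\le 6$.

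### 3.3 The threshold at rank seven

**Theorem 3.4 (The logarithm is necessary).** *Consider the linear model with any $U$ of rank $r\ge7$. Let $p>0$ and*
$$\frac{2p(p+2)}{2p+r-2}<q<p. \tag{6}$$
*If loss-blind estimators satisfy $\mathsf R_q(\hat g_n)=O(n^{-\beta})$ for some $\beta>\frac{q+1}{p+4}$, then for all large $n$,*
$$\mathsf R_p(\hat g_n)\ge c\Big(\frac{\log n}{n}\Big)^{\beta_p}.$$
*The conclusion still holds if $\mathsf R_p$ is restricted to losses with $|\mathcal Z|\le n^{2/(p+4)}$.*

The proof is in Appendix B.3. It places the conditional means on a sphere and moves a sparse random subset of them slightly outwards. Two losses are then evaluated on the same distribution. The first has exponent $p$ and punishes missing a displacement. The second has exponent $q$ and punishes reporting a displacement that is absent.

The interval (6) is nonempty exactly when $r>6$, and $\beta_q>\frac{q+1}{p+4}$ for $q<p$. Together with Proposition 3.1 and Theorem 3.3, this answers both questions of the introduction.

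**Corollary 3.5 (Dichotomy).** *In the linear model, there are loss-blind estimators with $\mathsf R_p(\hat g_n)=O(n^{-\beta_p})$ for all $p\ge0$ if and only if $r\le6$.*

*If $r\ge7$, every sequence with $\mathsf R_p(\hat g_n)\le n^{-\beta_p+o(1)}$ for all $p$ satisfies $\mathsf R_p(\hat g_n)=\Omega\big((\log n/n)^{\beta_p}\big)$ for every $p>0$. One sequence attains this order for all $p>0$.*

**Example 3.6 (Class probabilities).** For $U=I$, the function $g^*$ is the vector of class probabilities, and $\mathcal L(U)$ contains every discrete loss up to scaling. Choosing the loss after training is then free, up to constants, with at most six classes. It costs a logarithm with seven or more.

**Remark 3.7 (Which losses pay).** Fix $r$, $B$ and $\Gamma$. By part 3 of Theorem 3.3, losses with at most $n^{2/(p+4)}/\log n$ outputs pay only a constant factor. In particular, no fixed loss pays the logarithm as $n\to\infty$. By Theorem 3.4, $n^{2/(p+4)}$ outputs suffice for it to appear. The obstruction thus comes from output spaces that are polynomially large in the sample size.

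**Remark 3.8 (Large rank).** If $r>6p+18$, the interval (6) contains some $q<p/4$. Then $\frac{q+1}{p+4}<\frac14$ and $\mathsf R_q\le\mathsf R_0$. In this range, keeping the worst-case rate $n^{-1/4}$ already forces the logarithm at exponent $p$.

## 4 Computational Considerations

**Training.** Part 1 of Theorem 3.3 uses only the gate $\mathbb B$, the scales $s\ge n^{-1/4}$ and the values $K\le\lceil16\log(\mathrm e+n)\rceil$, since the tail bound (10) is trivial at smaller scales. This leaves $O(\log^2n)$ ridge estimators, which share one eigendecomposition of $\mathbf K$. This reduced estimator already attains the optimal rate for $r\ge7$. Parts 2 and 3 use exponentially many gates, and we do not know an efficient implementation of them.

**Evaluation.** Orthogonal projection on the span of the vectors $h_e(x)$ increases neither the norm nor the objective in (4). Hence $v_i(x)$ lies in this span, and $\hat g(x)$ is again a weighted sum of the $U_{y_i}$. For the reduced estimator, computing $\hat g(x)$ amounts to $n$ convex problems of dimension $O(\log^2n)$. Each loss then needs one call to its usual decoder $d_F$.

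## 5 Related Works & Discussion

**QS under low noise.** The noise condition originates in binary classification [5], and our formulation follows [1]. Audibert and Tsybakov [6] obtained fast plug-in rates from pointwise exponential concentration. Cabannes, Bach and Rudi [4] extended this approach to structured prediction, and our treatment of the variance follows it. Their hypothesis requires concentration at every input. This cannot hold uniformly under (3), because an input of mass $1/n$ may be absent from the sample. Adaptation to the noise exponent for a given loss goes back to [5]. The price in Theorem 3.4 is of a different kind, since it disappears as soon as either the loss or the exponent is known.

**One predictor for many losses.** Omnipredictors were introduced in [7]. For binary labels they can be learned at nearly the cost of a single loss [8], and the multiclass case is studied in [9, 10]. These works compare with a hypothesis class under arbitrary distributions. In online forecasting, [11] attains the minimax regret of every proper loss with one algorithm, up to a factor equal to the number of classes times a logarithm, and [12] obtains faster rates for mixable losses. There the difficulty is set by the loss alone, whereas here it depends on how the loss meets the distribution. We are not aware of an earlier exact price, or rank threshold, for loss-blind learning under low noise.

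**Origin of the tools.** The aggregation (4)–(5) combines specialists [13], the multiplicative update of [14] and the defensive choice of forecasts of [15]. Forecasts that are unbiased on events chosen for downstream decisions appear in [16]. The entropy bound for convex sets is due to Bronshtein [17]. Our use of sections was suggested by Zajíček's description of the singular points of convex functions [18]. The lower bound adapts the spherical-cap construction for convex sets [19], together with the unbalanced testing argument of Lepski [20] and Brown and Low [21].

We have not determined exactly which pairs $(q,p)$ conflict in a given rank $r\ge7$. It would also be interesting to know how the threshold moves under capacity or source conditions.

---

# Supplementary Material

**A. Upper bounds.** A.1 Prerequisites on ridge regression. A.2 Aggregation. A.3 Gates. A.4 Proof of Theorem 3.3.

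**B. Lower bounds.** B.1 Prerequisites. B.2 Linear estimators. B.3 Rank at least seven.

## A Upper bounds

Throughout this appendix, $(L,P)\in\mathcal M_p$ and $X$ is a test input independent of the sample. We write $\gamma(X)=\gamma_F(g^*(X))$. Expectations are over both $X$ and the sample.

### A.1 Prerequisites on ridge regression

**Lemma A.1 (Ridge error near the boundary).** *Let $\sigma\in(0,1]$, $\sigma\le s\le D$ and $\varepsilon=\|h_\sigma(X)-g^*(X)\|$. Then*
$$\mathbb E\big[(\varepsilon-s)_+^2\,1\{\gamma(X)\le D+2\varepsilon\}\big]\le\frac{16B^2}{n\sigma^2}+C_p(\Gamma D)^ps^2\exp\Big(-\frac{s^2}{16\sigma^2}\Big).$$

*Proof.* Here $n\lambda=\sigma^{-2}$. Before projection, the error at $X$ is $b+\xi$, where
$$b=\sum_i\alpha_i(X)g^*(x_i)-g^*(X),\qquad \xi=\sum_i\alpha_i(X)\big(U_{y_i}-g^*(x_i)\big).$$
Write $k_x=k(x,\cdot)$ and $\Sigma=\sum_ik_{x_i}\otimes k_{x_i}$.

*Bias.* We use the leave-one-out argument of [22]. Let $\tilde g$ minimize $\sum_x\|g(x)-g^*(x)\|^2+n\lambda\|g\|_{\mathcal G}^2$, where the sum runs over $x_1,\dots,x_n,X$. Comparison with $g=g^*$ shows that its squared residuals sum to at most $n\lambda B^2$. By exchangeability, $\mathbb E\|\tilde g(X)-g^*(X)\|^2\le\lambda B^2$. The Sherman–Morrison formula gives
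$$b=\big(1+\langle k_X,(\Sigma+n\lambda)^{-1}k_X\rangle\big)\big(\tilde g(X)-g^*(X)\big).$$
The first factor is at most $1+\sigma^2\le2$. Hence $\mathbb E\|b\|^2\le4B^2/(n\sigma^2)$.

*Noise.* We have $\|\alpha(X)\|^2=\langle k_X,\Sigma(\Sigma+n\lambda)^{-2}k_X\rangle\le\sigma^2/4$. For independent centered vectors with $\|\xi_i\|\le a_i$, Pinelis' inequality [23, Thm. 3.5] states that $\mathbb P(\|\sum_i\xi_i\|\ge a)\le2\exp(-a^2/(2\sum_ia_i^2))$. Apply it conditionally on all inputs, with $a_i=2|\alpha_i(X)|$. Given $X$, the norm $\|\xi\|$ is then stochastically dominated by $\sigma W$, where $W$ is independent of $X$ and $\mathbb P(W>a)=\min\{1,2\exp(-a^2/2)\}$ for $a\ge0$.

*Conclusion.* The integrand in the lemma is nondecreasing in $\varepsilon$ and at most $\varepsilon^2$. Also $\varepsilon\le2\max(\|b\|,\|\xi\|)$. The expectation is therefore at most
$$4\,\mathbb E\|b\|^2+\mathbb E\big[(2\sigma W-s)_+^2\,1\{\gamma(X)\le D+4\sigma W\}\big].$$
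By (3), the second term is at most $4s^2(\Gamma D)^p\,\mathbb E[W^2(1+4W)^p\,1\{W>s/(2\sigma)\}]$. The Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of the upper bound in Proposition 3.1.* Take $\sigma=s=D=t=n^{-1/(p+4)}$. Projection on $\mathbb B$ is a positive rescaling, so it does not change the decoded output. Distinguishing $\varepsilon\le2t$ from $\varepsilon>2t$ in (2) gives
$$\Delta\le4t\,1\{\gamma(X)\le4t\}+\frac4t(\varepsilon-t)_+^2\,1\{\gamma(X)\le2\varepsilon\}.$$
By (3) and Lemma A.1, $\mathbb E\Delta\le C_p\big(\Gamma^pt^{p+1}+B^2/(nt^3)\big)=O(n^{-\beta_p})$. ∎

### A.2 Aggregation

**Lemma A.2 (Guarantee for each specialist).** *For every $e$,*
$$\mathbb E\,\delta_e(X,\hat g(X))^2\le4\,\mathbb E\,\delta_e(X,g^*(X))^2+\frac{32}{n}\log\frac1{w_e^1}.$$

*Proof.* Each $\delta_e(x,\cdot)^2$ is convex and continuously differentiable, and $\|G_e\|=\delta_e\le2$ on $\mathbb B$. The factors in (5) thus lie in $[\frac12,\frac32]$. So the weights stay positive and summable, and (4) can be differentiated term by term. Its least-norm minimizer is measurable, being the limit of the unique minimizers obtained by adding a vanishing multiple of $\|v\|^2$.

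Since $U_y\in\mathbb B$, the optimality condition in (4) gives
$$\sum_ew_e^i\,G_e(x,v_i(x))\cdot(U_y-v_i(x))\le0\qquad\text{for all }x,y.$$
Hence the total weight never increases, and $w_e^{n+1}\le1$.

Fix $e=(s,K,A)$. Write $G_i$ and $\delta_i$ for the values of $G_e$ and $\delta_e$ at $(x_i',v_i(x_i'))$. The $i$-th factor in (5) is $1+a_i$ with $|a_i|\le\delta_i/4\le\frac12$. Since $\log(1+a)\ge a-a^2$ for $|a|\le\frac12$,
$$\sum_{i=1}^n\Big[G_i\cdot\big(U_{y_i'}-v_i(x_i')\big)-\tfrac12\delta_i^2\Big]\le8\log\frac1{w_e^1}. \tag{7}$$
In expectation, we may replace $U_{y_i'}$ by $g^*(x_i')$.

Let $\delta_i^*=\delta_e(x_i',g^*(x_i'))$, and omit the argument $x_i'$. If $\delta_i>0$, then $G_i$ points from $v_i$ to $h_e$, with $\|h_e-v_i\|=\delta_i+s$ and $\|g^*-h_e\|\le\delta_i^*+s$. Therefore
$$G_i\cdot(g^*-v_i)\ge\delta_i(\delta_i+s)-\delta_i(\delta_i^*+s)\ge\tfrac34\delta_i^2-(\delta_i^*)^2 .$$
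The resulting inequality also holds if $\delta_i=0$. Substitute it in (7). As $x_i'$ is independent of the functions $v_i$ and $h_e$, we get the claimed bound for $\frac1n\sum_i\mathbb E\,\delta_e(X,v_i(X))^2$. Convexity transfers it to $\hat g$. ∎

**Lemma A.3 (Local tail bound).** *Let $e=(s,K,A)$ be a specialist with $A\subseteq\{\gamma_F\le D\}$, where $D\ge s$. Let $A_0\subseteq\mathbb B$ be closed, and suppose that $A$ contains every point of $\mathbb B$ within distance $2s$ of $A_0$. Then*
$$\mathbb P\big(g^*(X)\in A_0,\ \|\hat g(X)-g^*(X)\|>4s\big)\le C_p\Big[\frac{KB^2}{ns^4}+(\Gamma D)^p\exp(-K/16)+\frac{\log(1/\pi(A))}{ns^2}\Big].$$

*Proof.* Let $\varepsilon=\|h_e(X)-g^*(X)\|$, and let $\Psi$ be the integrand of Lemma A.1. Since $\gamma_F$ is $2$-Lipschitz, $\delta_e(X,g^*(X))^2\le\Psi$.

On the event in question there are two cases. If $\varepsilon>2s$, then $\Psi\ge s^2$, because $\gamma(X)\le D$. Otherwise $h_e(X)\in A$ and $\|\hat g(X)-h_e(X)\|>2s$, so $\delta_e(X,\hat g(X))\ge s$. By Lemma A.2, the probability is at most
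$$s^{-2}\Big(5\,\mathbb E\Psi+\frac{32}n\log\frac1{w_e^1}\Big).$$
Apply Lemma A.1 with $\sigma=s/\sqrt K$, and use $\log(1/w_e^1)\le\log(1/\pi(A))+3K/s^2$ and $B\ge1$. ∎

### A.3 Gates

Let $H(u)=\min_zF_z\cdot u$. For $\eta,a>0$, define the closed set
$$N_F(\eta,a)=\big\{u\in\mathbb B:\ \exists z,z'\text{ with }\|F_z-F_{z'}\|\ge\eta\text{ and }\max(F_z\cdot u,\,F_{z'}\cdot u)\le H(u)+a\big\}.$$
At these points, two well-separated outputs are both nearly optimal. For $\eta,s\in\mathcal D$, we call $A\subseteq\mathbb B$ an *$(\eta,s)$-gate for $F$* if
$$N_F(\eta,20s)\subseteq A\subseteq\{\gamma_F\le2^{13}s/\eta^2\}. \tag{8}$$

**Lemma A.4 (From gates to risks).** *Let $t\in(0,1]$. Suppose that, for all $\eta,s\in\mathcal D$ with $16\eta s>t$, the family $\mathcal A$ contains an $(\eta,s)$-gate $A$ for $F$ with $\log(1/\pi(A))\le\Lambda$. Then*
$$\mathbb E\,\mathcal E_L(d_F\circ\hat g)-\mathcal E_L^\star\le C_p\Big(\Gamma^pt^{p+1}+\frac{B^2}{nt^3}+\frac{\Lambda}{nt}\Big). \tag{9}$$

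*Proof.* Use the notation of (2) with $u=g^*(X)$ and $v=\hat g(X)$. The event $\Delta\le t$ contributes at most $t(\Gamma t)^p$.

If $\Delta>t$, choose $\eta,s\in\mathcal D$ such that
$$\eta<\|F_z-F_{z^*}\|\le2\eta,\qquad4s<\|u-v\|\le8s.$$
Then $t<\Delta\le16\eta s\le16s$, so $u\in N_F(\eta,16s)$. Hence
$$\mathbb E[\Delta\,1\{\Delta>t\}]\le\sum_{\eta,s\in\mathcal D:\ 16\eta s>t}16\eta s\ \mathbb P\big(u\in N_F(\eta,16s),\ \|u-v\|>4s\big).$$
The functions $F_z\cdot u-H(u)$ are $2$-Lipschitz. So every point of $\mathbb B$ within $2s$ of $N_F(\eta,16s)$ belongs to $N_F(\eta,20s)$, and Lemma A.3 applies with $D=2^{13}s/\eta^2$.

Put $R=16s/t$, so that $R>1/\eta\ge1$ and $D\le2^{13}tR^3$. Choose $K=\lceil16(3p+2)\log R\rceil$. Then $(\Gamma D)^p\exp(-K/16)\le C_p(\Gamma t)^pR^{-2}$, and the term indexed by $(\eta,s)$ is at most
$$C_p\,\eta\Big[\frac{B^2(1+\log R)}{nt^3R^3}+\frac{\Gamma^pt^{p+1}}R+\frac\Lambda{ntR}\Big].$$
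We have $\sum_{\eta\in\mathcal D}\eta=2$, and $R>1$ runs through a geometric progression of ratio two. Summing gives (9). ∎

The next lemma is the only place where the assumption $r\le6$ is used. It relies on Bronshtein's theorem [17]: for $d\ge2$ and $s\le1$, the nonempty compact convex subsets of the unit ball of $\mathbb R^d$ admit an $s$-net in Hausdorff distance of cardinality at most $\exp(C(d)\,s^{-(d-1)/2})$.

**Lemma A.5 (Few gates suffice in rank six).** *Let $r\le6$ and $\eta,s\in\mathcal D$. There is a family $\mathcal A_{\eta,s}$ of at most $\exp(C/(\eta s^2))$ closed sets that contains an $(\eta,s)$-gate for every loss in $\mathcal L(U)$.*

*Proof.* View $\mathbb R^r$ as a subspace of $\mathbb R^6$. Let $\mathcal C=\operatorname{conv}\{F_z:z\in\mathcal Z\}$ and $\tau=\eta/8$. Consider the sections
$$\mathcal C_{ij}=\{f\in\mathcal C:f_i=j\tau\},\qquad1\le i\le6,\quad j\in\mathbb Z,\quad|j|\le1/\tau.$$
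Each is empty, or a compact convex subset of a unit ball in a five-dimensional hyperplane. Record either that it is empty, or an element $\tilde{\mathcal C}_{ij}$ of Bronshtein's net within distance $s$ of it. The number of possible records is at most $\exp(C/(\eta s^2))$.

Let $\varphi_{ij}(u)$ and $\tilde\varphi_{ij}(u)$ be the minima of $f\cdot u$ over $\mathcal C_{ij}$ and $\tilde{\mathcal C}_{ij}$. They differ by at most $s$ on $\mathbb B$. Define $A$ as the set of $u\in\mathbb B$ such that, for some $(i,j)$, the sections $\mathcal C_{i,j-1},\mathcal C_{ij},\mathcal C_{i,j+1}$ are nonempty and the three corresponding values $\tilde\varphi(u)$ lie within $22s$ of each other. This closed set depends only on the record. It remains to check (8).

*First inclusion.* Let $u\in N_F(\eta,20s)$, with witnesses $z,z'$. In some coordinate $i$, the segment $[F_z,F_{z'}]$ has extent at least $\eta/\sqrt6\ge3\tau$. It therefore meets three consecutive sections. The corresponding values $\varphi(u)$ lie in $[H(u),H(u)+20s]$, so $u\in A$.

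*Second inclusion.* Let $u\in A$, with witness $(i,j)$. The function
$$\varphi(a)=\min\{f\cdot u:f\in\mathcal C,\ f_i=a\}$$
is convex on a subinterval of $[-1,1]$, and its minimum is $H(u)$. Its values at $(j-1)\tau$, $j\tau$ and $(j+1)\tau$ lie within $24s$ of each other. It thus has a subgradient at $j\tau$ of absolute value at most $24s/\tau$, which gives $H(u)\ge\varphi(j\tau)-48s/\tau$. Consequently, minimizers $f^\pm\in\mathcal C_{i,j\pm1}$ satisfy
$$f^\pm\cdot u-H(u)\le24s+48s/\tau\le51s/\tau.$$
These two points are at least $2\tau$ apart. So one of them, say $f=\sum_z\mu_zF_z$, is at distance at least $\tau$ from $F_{z^*}$, where $z^*=d_F(u)$ and $\mu$ is a probability vector. Since $\mathcal C$ has diameter at most two, $1-\mu_{z^*}\ge\tau/2$. On the other hand, $f\cdot u-H(u)\ge(1-\mu_{z^*})\gamma_F(u)$. Therefore $\gamma_F(u)\le102s/\tau^2\le2^{13}s/\eta^2$. ∎

### A.4 Proof of Theorem 3.3

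**The family of gates.** We include the following sets, adding the weights when a set occurs more than once.

- The ball $\mathbb B$, with weight $\frac14$.
- If $r\le6$, the sets of $\mathcal A_{\eta,s}$ for each $\eta,s\in\mathcal D$, sharing the weight $\eta s/16$ equally.
- For each $s\in\mathcal D$ and integer $m\ge2$, the sets $\{u\in\mathbb B:\gamma_{\tilde F}(u)\le22s\}$, sharing the weight $s2^{-m}/4$ equally. Here $\tilde F$ has $m$ rows, taken from a fixed $s$-net of $\mathbb B$ of size at most $(3/s)^r$.

The total weight is at most $\frac34$. The excess risk never exceeds two, so each bound is trivial if the value of $t$ chosen below exceeds one. We assume that it does not.

**Part 1.** Apply Lemma A.3 with exponent zero, $A=A_0=\mathbb B$, $D=2$ and $K=\lceil16\log(\mathrm e+ns^4/B^2)\rceil$. For all $s\in\mathcal D$, this gives
$$\mathbb P\big(\|\hat g(X)-g^*(X)\|>4s\big)\le\frac{CB^2}{ns^4}\log\Big(\mathrm e+\frac{ns^4}{B^2}\Big). \tag{10}$$
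By (2),
$$\Delta\le t\,1\{\gamma(X)\le t\}+\sum_{s\in\mathcal D:\ 16s>t}16s\,1\{\|\hat g(X)-g^*(X)\|>4s\}.$$
Taking expectations and summing,
$$\mathbb E\Delta\le\Gamma^pt^{p+1}+\frac{CB^2}{nt^3}\log\Big(\mathrm e+\frac{nt^4}{B^2}\Big).$$
Take $t=t_n(\log n)^{1/(p+4)}$ for the general bound, and $t=t_n$ when $p=0$.

**Part 2.** Take $t=t_n$, so that $B^2/(nt^3)=\rho_n$. If $16\eta s>t$, Lemma A.5 provides a gate with
$$\log\frac1{\pi(A)}\le\frac C{\eta s^2}+\log\frac{16}{\eta s}\le\frac C{t^2}.$$
Since $B\ge1$, (9) gives the bound $C_p\rho_n$.

**Part 3.** Round each row of $F$ to the $s$-net to obtain $\tilde F$. Then $|\gamma_{\tilde F}-\gamma_F|\le2s$ on $\mathbb B$. Within $\mathbb B$ we therefore have
$$N_F(\eta,20s)\subseteq\{\gamma_F\le20s\}\subseteq\{\gamma_{\tilde F}\le22s\}\subseteq\{\gamma_F\le24s\}.$$
So (9) holds with $t=t_n$ and $\Lambda=Cr|\mathcal Z|\log(2+1/t)$. Finally, $\Lambda/(nt)\le\rho_n\Lambda t^2$.

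**Known loss.** Add the sets $\{u\in\mathbb B:\gamma_F(u)\le20s\}$ with weights $s/8$. The total weight remains at most one, and these sets are $(\eta,s)$-gates for every $\eta$. So (9) holds with $t=t_n$ and $\Lambda=\log(128/t)\le C/t^2$. ∎

## B Lower bounds

### B.1 Prerequisites

We first give coordinates on a set of label distributions.

**Lemma B.1 (A chart).** *Let $1\le d\le r-1$. There are $u_0\in\mathbb B$, a matrix $T\in\mathbb R^{r\times d}$ of Frobenius norm at most $\frac14$, a constant $c_0\in(0,1]$, and distributions $\Pi_\theta$ on $\mathcal Y$, indexed by $\theta\in\mathbb R^d$ with $\|\theta\|\le2$, such that:*

1. *$\Pi_\theta\ge\Pi_0/2>0$, and the mean of $U_Y$ under $\Pi_\theta$ is $u_0+T\theta$;*
2. *$\mathrm{KL}(\Pi_\theta\,\|\,\Pi_{\theta'})\le\|\theta-\theta'\|^2$;*
3. *for every $|b|\le2$ and $\|\omega\|\le1$, some $f\in\mathbb B$ satisfies $f\cdot(u_0+T\theta)=c_0(b+\omega\cdot\theta)$ for all $\theta$.*

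*Proof.* Choose a positive distribution $\Pi_0$ with $u_0=U^\top\Pi_0\ne0$. Let $V$ be the space of vectors in $\mathbb R^{\mathcal Y}$ with zero sum. Since $U^\top V+\mathbb Ru_0=\mathbb R^r$, there is a linear map $R:\mathbb R^d\to V$ such that $u_0$ and the columns of $T=U^\top R$ are linearly independent.

Put $\Pi_\theta=\Pi_0+R\theta$. After scaling $R$ down, the bound on $T$ and item 1 hold. So does item 2, because KL is at most the $\chi^2$ divergence. The map $f\mapsto(f\cdot u_0,T^\top f)$ is onto $\mathbb R^{1+d}$, which gives item 3. ∎

We use $d=1$ and $d=r-1$, with a common $c_0$. The condition on $\Gamma$ in the linear model is $\Gamma\ge1/c_0$.

Each distribution below is supported on finitely many inputs $\mathsf x_a$, and the label at $\mathsf x_a$ has law $\Pi_{\theta_a}$. We write the inputs in orthogonal blocks of $\ell_2$, with $\mathbf e_a$ denoting orthonormal vectors. For the linear kernel, the norm in $\mathcal G$ of a linear map is its Frobenius norm.

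For $d=1$, let $L^\circ$ be the loss with outputs $0<1$, where $F_0=0$ and $F_1\cdot(u_0+T\theta)=c_0\theta$. Its margin, and the regret of a wrong output, both equal $c_0|\theta|$.

Finally, the data processing inequality gives $Q'(E)\log(1/Q(E))\le\mathrm{KL}(Q'\|Q)+\log2$ for every event $E$. Hence
$$Q'(E)\ge\tfrac12\quad\Longrightarrow\quad Q(E)\ge\tfrac14\exp\big(-2\,\mathrm{KL}(Q'\|Q)\big). \tag{11}$$

*Proof of the lower bound in Proposition 3.1.* Use $L^\circ$, with $t=n^{-1/(p+4)}$ and $N=\lfloor t^{-2}\rfloor$. Let $\mathsf x_a=\frac12(1,\mathbf e_a)$ for $0\le a\le N$. For $a\ge1$, give $\mathsf x_a$ mass $t^{p+2}$ and put $\theta_a=\pm t$, with independent uniform signs. Give the remaining mass to $\mathsf x_0$, with $\theta_0=1$.

Then $\|g^*\|_{\mathcal G}^2\le4(1+\frac2{16})\le B^2$. The margin equals $c_0t$ on a set of mass at most $t^p$, and $c_0$ elsewhere, so (3) holds. Flipping one sign changes the law of the sample by at most $4nt^{p+4}=4$ in KL divergence. By (11), any method errs at each $\mathsf x_a$, $a\ge1$, with average probability at least $\exp(-8)/8$. Its average excess risk is thus at least $cNt^{p+3}\ge ct^{p+1}/2$. ∎

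### B.2 Linear estimators: proof of Theorem 3.2

We use $L^\circ$. Put $V_i=F_1\cdot U_{y_i}$ and $\alpha=\alpha(X)$. At a test input with $\theta<0$, the decoder errs exactly when $\sum_i\alpha_iV_i\ge0$.

Given the inputs, the $V_i$ are independent and bounded by one. Their variances are bounded below, because $F_1\cdot U_y$ is not constant in $y$ and $\Pi_\theta\ge\Pi_0/2$. So $\Xi=\sum_i\alpha_i(V_i-\mathbb EV_i)$ satisfies, conditionally, $\mathbb E\Xi^2\ge c\|\alpha\|^2$ and $\mathbb E\Xi^4\le C\|\alpha\|^4$. Hölder's inequality gives $\mathbb E\Xi_+=\frac12\mathbb E|\Xi|\ge c\|\alpha\|$. By the Paley–Zygmund inequality, there is $c_1>0$, depending only on $U$, such that
$$\mathbb P\big(\Xi\ge c_1\|\alpha\|\ \big|\ X,x_1,\dots,x_n\big)\ge c_1. \tag{12}$$

**The inputs.** Let $\kappa$ be a large constant and $t=(\kappa\sqrt n)^{-1/(p+2)}$. Take $J=\lceil t^{-p}\rceil$ groups of $N=\lceil t^{-2}\rceil$ indices each, and let $j(b)$ be the group of the index $b$. The inputs are uniform on the points $\mathsf x_b=\frac12(1,\mathbf e_{j(b)},\mathbf e_b)$. Each point is sampled $m=n/(JN)$ times on average, where $m\le\sqrt n/\kappa$ and $m\to\infty$.

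Write $X=\mathsf x_a$, and let $\bar\alpha_b$ be the total weight of the examples at $\mathsf x_b$. Let $I$ be the sum of the $\bar\alpha_b$ over the other indices in the group of $a$, and $O$ their sum outside that group. With probability at least $\frac34$, the point $\mathsf x_a$ is sampled at most $4m$ times, and then $|\bar\alpha_a|\le2\sqrt m\|\alpha\|$. So one of the events
$$E_1=\big\{\max(|I|,|O|)\le3|\bar\alpha_a|\le6\sqrt m\|\alpha\|\big\},\qquad E_2=\big\{\max(|I|,|O|)>3|\bar\alpha_a|\big\}$$
has probability at least $\frac38$. Neither event depends on the labels.

**First case: $\mathbb P(E_1)\ge\frac38$.** Take $\theta_b=-c_1/(14\sqrt m)$ for all $b$. For large $n$, this gives a pair in $\mathcal M_0$. On $E_1$ we have $|\sum_i\alpha_i|\le14\sqrt m\|\alpha\|$, so the conditional mean of $\sum_i\alpha_iV_i$ is at least $-c_1\|\alpha\|$. By (12),
$$\mathsf R_0(\hat g_n)\ge\frac38\cdot\frac{c_0c_1^2}{14\sqrt m}\ge\frac{3c_0c_1^2}{112}\sqrt\kappa\,n^{-1/4}.$$
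We fix $\kappa$ so large that the hypothesis on $\mathsf R_0$ excludes this case for all large $n$.

**Second case: $\mathbb P(E_2)\ge\frac38$.** Draw a uniform group $j$ and independent uniform signs $\zeta,\zeta',(\zeta_b)$. Put $\theta_b=t(\zeta+2\zeta_b)$ inside group $j$, and $\theta_b=\zeta'$ outside it. Then
$$g^*(\mathsf x_b)=(u_0+T\zeta')-1\{j(b)=j\}\,T\zeta'+1\{j(b)=j\}\,T\theta_b.$$
Assigning these three terms to the three blocks gives $\|g^*\|_{\mathcal G}^2\le\frac4{16}(25+1+9Nt^2)\le B^2$. The margin is at least $c_0t$ on the group, whose mass is at most $t^p$, and equals $c_0$ elsewhere. So the pair belongs to $\mathcal M_p$.

The event $j=j(a)$ has probability $1/J$ and is independent of the inputs. On it, the conditional mean of $\sum_i\alpha_iV_i$ equals
$$c_0\Big(\theta_a\bar\alpha_a+t\zeta I+2t\sum_{b\ne a,\ j(b)=j}\zeta_b\bar\alpha_b+\zeta'O\Big).$$
With probability at least $\frac1{16}$ over the signs, $\zeta_a=-1$ and the last three terms are nonnegative. In that case $\theta_a\le-t$, and on $E_2$ the mean is at least $c_0(-3t|\bar\alpha_a|+t|I|+|O|)\ge0$. By (12),
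$$\mathsf R_p(\hat g_n)\ge\frac38\cdot\frac1{16J}\cdot c_1c_0t\ge ct^{p+1}.$$
Since $t^{p+1}$ is a constant multiple of $n^{-(p+1)/(2p+4)}$, the proof is complete. ∎

### B.3 Rank at least seven: proof of Theorem 3.4

Use the chart with $d=r-1$. Fix $\kappa>0$ with $8\kappa<\beta-\frac{q+1}{p+4}$, and put
$$t=\Big(\frac{\kappa\log n}n\Big)^{\frac1{p+4}},\qquad\mu=t^{p+2},\qquad M=\lfloor t^{q-p-2}\rfloor.$$
All statements below are for $n$ large enough. In particular, $t\le\frac12$ and $t^q/2\le M\mu\le t^q$.

**Points on the sphere.** By a volume argument, the unit sphere of $\mathbb R^{r-1}$ contains points $\omega_1,\dots,\omega_M$ at mutual distance at least $cM^{-1/(r-2)}$. The left inequality in (6) is equivalent to $\frac{2(p+2-q)}{r-2}<\frac qp$. Hence
$$1-\omega_a\cdot\omega_b=\tfrac12\|\omega_a-\omega_b\|^2\ge2t^{q/p}\qquad(a\ne b). \tag{13}$$

**The distributions.** For $a\in[M]$, give mass $\mu$ to $\mathsf x_a=\frac12(1,\omega_a,\mathbf e_a)$. Give the remaining mass to $\mathsf x_0=\frac12(1,0,0)$. For $S\subseteq[M]$, define $P_S$ by
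$$\theta_0=0,\qquad\theta_a=\big(1+2t\,1\{a\in S\}\big)\,\omega_a.$$
Then $g^*(\mathsf x_a)=u_0+T\omega_a+2t\,1\{a\in S\}\,T\omega_a$. Call $S$ *good* if $1\le|S|\le t^{-2}$. For good $S$,
$$\|g^*\|_{\mathcal G}^2\le4\Big(1+\frac{1+4t^2|S|}{16}\Big)\le B^2.$$

**The two losses.** Let $F_0=0$. For $b\in[M]$, choose $F_b\in\mathbb B$ with
$$F_b\cdot(u_0+T\theta)=c_0(1+t-\omega_b\cdot\theta).$$
These vectors do not depend on $S$. By (13), and since $t\le t^{q/p}\le\frac12$, the conditional risks divided by $c_0$ are as follows.

| Input | Output $0$ | Output $a$ | Any other output |
|---|---|---|---|
| $\mathsf x_a$ with $a\in S$ | $0$ | $-t$ | at least $t^{q/p}$ |
| $\mathsf x_a$ with $a\in[M]\setminus S$ | $0$ | $t$ | at least $t^{q/p}$ |

Indeed, the last column is at least $1+t-(1+2t)(1-2t^{q/p})\ge2t^{q/p}-t$. At $\mathsf x_0$, output $0$ has value $0$ and every other output has value $1+t$.

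Let $L_S$ be the loss with outputs $\{0\}\cup S$, and $L_{\rm all}$ the loss with outputs $\{0\}\cup[M]$. In both, $0$ comes first in the order. Let $S$ be good.

- For $L_S$, the margin is $c_0t$ at the inputs indexed by $S$, whose mass is at most $t^p$. It is at least $c_0t^{q/p}$ at the other inputs indexed by $[M]$, and at least $c_0$ at $\mathsf x_0$. Since $M\mu\le(t^{q/p})^p$, we have $(L_S,P_S)\in\mathcal M_p$.
- For $L_{\rm all}$, the margin is at least $c_0t$ on a set of mass at most $t^q$, and at least $c_0$ elsewhere. So $(L_{\rm all},P_S)\in\mathcal M_q$.

Moreover, $L_S$ has at most $1+t^{-2}\le n^{2/(p+4)}$ outputs.

**Reduction to testing.** Let $E_a=\{F_a\cdot\hat g_n(\mathsf x_a)<0\}$. Because the estimator is loss-blind, this is the same event for both losses.

If $a\in S$ and $E_a$ fails, the decoder of $L_S$ does not return $a$ at $\mathsf x_a$. If $a\notin S$ and $E_a$ holds, the decoder of $L_{\rm all}$ does not return $0$ there. In both cases the regret at $\mathsf x_a$ is at least $c_0t$.

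Draw $S$ by including each index independently with probability $\nu=t^{-2}/(4M)\le\frac12$. By Chernoff's bound, $S$ fails to be good with probability at most $\epsilon_n=2\exp(-t^{-2}/4)$, which decays faster than any power of $n$. Let $Q_a^1$ and $Q_a^0$ be the laws of the sample given $a\in S$ and given $a\notin S$. Averaging over $S$, and using $c_0tM\mu\le1$, gives
$$\mathsf R_p(\hat g_n)\ge c_0t\mu\nu\sum_{a=1}^MQ_a^1(E_a^c)-\epsilon_n,\qquad\mathsf R_q(\hat g_n)\ge\frac{c_0t\mu}2\sum_{a=1}^MQ_a^0(E_a)-\epsilon_n. \tag{14}$$
The set $S\setminus\{a\}$ has the same law under both conditionings. By joint convexity of KL and Lemma B.1,
$$\mathrm{KL}(Q_a^1\,\|\,Q_a^0)\le n\mu(2t)^2=4\kappa\log n.$$

**Conclusion.** Suppose that $Q_a^1(E_a)\ge\frac12$ for at least half of the indices. For these indices, (11) gives $Q_a^0(E_a)\ge n^{-8\kappa}/4$. The second inequality in (14) then yields
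$$\mathsf R_q(\hat g_n)\ge\frac{c_0}{32}\,t^{q+1}n^{-8\kappa}-\epsilon_n.$$
By the choice of $\kappa$, this contradicts $\mathsf R_q(\hat g_n)=O(n^{-\beta})$ for large $n$.

Hence $Q_a^1(E_a^c)>\frac12$ for at least half of the indices. The first inequality in (14) now gives
$$\mathsf R_p(\hat g_n)\ge\frac{c_0t\mu\nu M}4-\epsilon_n=\frac{c_0}{16}\,t^{p+1}-\epsilon_n\ge c\Big(\frac{\log n}n\Big)^{\beta_p}.$$
This last bound uses only the losses $L_S$ with $S$ good, which also proves the statement on the number of outputs. ∎
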